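# On the Knowledge Compilation Properties that Guarantee Tractable XAI Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Once the input-output relation of a multi-label classifier has been compiled into a propositional language, questions about the classifier can be answered using the queries and transformations of that language. Audemard, Koriche, and Marquis (2020) gave, for each of 14 XAI queries, a set of such properties that makes the query tractable. We determine how far these conditions can be weakened. We consider the languages that offer conditioning, consistency checking, and a polynomial-time translation of lists of models. Apart from two forms of conjunction, six further properties occur in the conditions. Assuming P ≠ NP, we decide for each of the 64 sets of these properties, and each of the 14 queries, whether the set makes the query tractable in every such language. Ten of the published conditions are exact and three can be relaxed. The remaining one, for the Hamming distance between classes, is met by no such language, and the six properties together cannot replace it. Our main construction is a language offering sentential entailment, model counting and optimization, for which deciding whether a feature is irrelevant is coNP-hard.

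## 1 Introduction

Knowledge compilation offers a modular approach to eXplainable AI (XAI). A classifier is described by a propositional representation $\Sigma$, in which the labels and some intermediate variables are defined from the features. Questions about the classifier are then reduced to standard operations on $\Sigma$. Audemard, Koriche, and Marquis (2020), henceforth AKM, did this for 14 verification and explanation queries. For each query they list properties from the knowledge compilation map (Darwiche and Marquis 2002), and prove that the query is tractable for *every* language having them.

These conditions are only known to be sufficient. Huang et al. (2021) found weaker ones for deriving a prime implicant explanation. Audemard et al. (2021) proved nine of the queries hard for random forests, neural networks and other families. For those families, however, testing whether a class is empty is already hard, so the results do not tell which further properties are needed. Some separations between operations are also known. Affine constraints separate counting from weighted counting (Broadrick et al. 2025), and optimization can be easy where counting is hard (see, e.g., Ledaguenel, Hudelot, and Khouadjia 2024). Kahdian et al. (2026) collect the operations offered by the usual languages, and rules for deriving some operations from others.

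Showing that a condition of AKM is exact takes more than such a separation. One needs a language that offers all the competing properties at once. It must remain tractable under repeated transformations, and it must represent whole classifiers, hence each class together with its complement. We build such languages.

Call a language *admissible* if it offers conditioning and consistency checking, and if lists of models can be translated into it in polynomial time. Consider any set of properties among implicant checking, equivalence, sentential entailment, counting, forgetting and optimization. Assuming P ≠ NP, we prove that this set guarantees, over all admissible languages, the tractability of:

1. the four counting queries, if and only if it contains counting;
2. the three optimization queries, if and only if it contains optimization;
3. feature irrelevance and feature monotonicity, if and only if it contains forgetting and at least one of equivalence, entailment and counting;
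4. the Hamming distance between classes, never;
5. the four remaining queries, always.

For the Hamming distance between classes, AKM require both bounded and decomposable conjunction. We show that no admissible language offers both unless P = NP, and that the query can be NP-hard if either is deleted from their condition.

Most of the work goes into item 3. Irrelevance of a feature is an equivalence between two projections of $\Sigma$, so one may expect entailment, counting and optimization together to decide it. We hide the models of a CNF formula in a classifier so that none of these operations can detect them.

As in the proofs of AKM, intermediate variables are only assumed to be defined from the features. Languages are not required to be closed under renaming of variables.

Section 2 fixes the definitions. Section 3 builds the languages, and Section 4 applies them to the verification queries and then to the explanation queries. Section 5 assembles the classification and discusses its scope, and Section 6 concludes.

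## 2 Formal Preliminaries

**Propositional Languages.** Variables are named by strings. A language $\mathcal L$ is a set of strings called *representations*. A representation $\Sigma$ denotes a Boolean function over a set $Var(\Sigma)$ that is computable in polynomial time. We write $\Sigma\mid\gamma$ for the conditioning of $\Sigma$ by a term $\gamma$, and $\exists S.\Sigma$ for the forgetting of the variables of $S$. The language `MODS` consists of explicit lists of models over a given set of variables.

A *subcube* is the set of models of a consistent term. The variables of the term are *fixed*, the others are *free*, and the number of free variables is the *dimension*.

**Knowledge Compilation Map.** A language satisfies one of the following properties when the corresponding task can be done in polynomial time.

- *Queries:* deciding consistency (**CO**), whether a term implies $\Sigma$ (**IM**), whether $\Sigma_1\equiv\Sigma_2$ (**EQ**), and whether $\Sigma_1\models\Sigma_2$ (**SE**); counting the models (**CT**). For enumerating the models (**ME**), polynomial delay is required.
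- *Transformations:* representing in $\mathcal L$ a conditioning (**CD**), a forgetting (**FO**), the models minimizing an integer linear function (**OPT**), the conjunction of two representations (**∧BC**), and the conjunction of any number of representations with disjoint variables (**∧DC**).

Transformations and translations introduce no new variables. A language is *admissible* if it satisfies **CD** and **CO**, and `MODS` can be translated into it in polynomial time. Examples are `DNF`, `OBDD`, `FBDD`, `d-DNNF` and `DNNF`.

With **CD** and **CO**, backtracking enumerates with polynomial delay the assignments to any set of variables that extend to a model. Admissible languages therefore satisfy **ME**. For them, **SE** implies **EQ** and **IM**.

**Classifiers and XAI Queries.** Let $X$, $Y$, $Z$ be disjoint sets of features, labels and intermediate variables. A representation over $X\cup Y\cup Z$ *encodes a classifier* if every instance $\boldsymbol x\in\{0,1\}^X$ extends to exactly one model. The class $C_j$ consists of the instances whose model sets $y_j\in Y$ to 1. The verification queries of AKM are the following.

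- CIN, EIN: count, or enumerate, the elements of $C_j$.
- CAM: count the instances with no label, or those with several labels.
- EAM: enumerate the instances with no label, or those in a given intersection of classes.
- MFR, IMA: compute the frequency of a feature in a class, or decide whether it is 1 or 0. Combinations of features and of classes are allowed.
- IIR: decide whether $C_j$ is invariant under flipping a given feature.
- IMO: decide whether $C_j$ is closed under setting a given feature to 1 (monotonicity), or to 0 (anti-monotonicity).
- MCJ: compute $|C_j\cap C_k|/|C_j\cup C_k|$.
- MCH: compute the least Hamming distance between an element of $C_j$ and one of $C_k$. AKM rescale this value.
- MCP: compute the largest Hamming distance from a given prototype to an element of $C_j$.

The explanation queries concern an instance $\boldsymbol x\in C_j$.

- EMC: enumerate the elements $\boldsymbol x'\le\boldsymbol x$ of $C_j$ having fewest ones.
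- ECO: enumerate the elements of $C_k\setminus C_j$ closest to $\boldsymbol x$.
- DPI: find a minimal subterm of $\boldsymbol x$ all of whose completions lie in $C_j$.

A query is *tractable* for $\mathcal L$ if it can be answered in polynomial time, or with polynomial delay, for the classifiers encoded in $\mathcal L$. A set of properties *guarantees* a query if the query is tractable for every admissible language satisfying them. Hardness is meant under Turing reductions.

**Fact 1** (AKM, Propositions 1–3, 6–8 and 10). *The empty set guarantees* EIN, EAM *and* IMA. **CT** *guarantees* CIN, CAM, MFR *and* MCJ. **OPT** *guarantees* MCP, EMC *and* ECO.

For EMC, one conditions on the features that are 0 in $\boldsymbol x$ before optimizing.

## 3 Building Witness Languages

### 3.1 Constraints with a Default Class

We start from three classical languages of conjunctions of constraints, each including the constants.

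- `AFF`: linear equations over $\mathbb F_2$.
- `AFF2`: linear equations over $\mathbb F_2$ with at most two variables.
- `IMP`: literals, and implications $u\Rightarrow v$ between variables.

Each contains the terms and the negation of each of its constraints, and satisfies **CD** and **CO**.

Gaussian elimination gives **FO** and **CT** for `AFF`. In a consistent `AFF2` formula, each connected component has one solution or two complementary ones, which gives **FO**, **CT** and **OPT**.

A nonempty set of assignments is definable in `IMP` exactly when it is closed under coordinatewise $\wedge$ and $\vee$ (Birkhoff 1937). This closure passes to projections and to the minimizers of a linear function. The literals and implications satisfied by the minimizers can be found by minimum cuts (Picard 1976). Hence `IMP` satisfies **FO** and **OPT**.

To encode classifiers we need some complements as well. We use a restricted form of disjunctive closure (Fargier and Marquis 2014). For $\mathcal K$ one of the three languages, a representation of $\mathcal K^+$ over a set $V$ of variables has the form
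$$\alpha_1\vee\alpha_2\vee\mu\vee(\gamma\wedge\neg\beta_1\wedge\neg\beta_2).$$
Here $\alpha_i,\beta_i\in\mathcal K$, $\mu$ is a list of assignments to $V$, and $\gamma$ is a term, possibly $\bot$. We require:

(†) no two models of $\gamma\wedge(\beta_1\vee\beta_2)$ over $V$ are at Hamming distance 1.

**Proposition 1.** *The languages* `AFF`⁺, `AFF2`⁺ *and* `IMP`⁺ *are admissible and satisfy* **SE** *and* **FO**. *The first two satisfy* **CT**, *and the last two satisfy* **OPT**.

*Proof.* The lists $\mu$ provide `MODS`. Conditioning is applied to each part and preserves (†).

**SE**, *and hence* **CO**. Let $\Sigma'$ be a second representation, with list $\mu'$ over $V'$. By distribution, $\Sigma\wedge\neg\Sigma'$ is the conjunction of $\neg\mu'$ with a disjunction of polynomially many formulae of $\mathcal K$. For each of them, enumerate the assignments to $V'$ consistent with it, stopping at the first one outside $\mu'$.

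**FO.** Forgetting a set $S\subseteq V$ distributes over disjunction, so only the last disjunct needs attention. We may assume $\gamma$ consistent. If $S\subseteq Var(\gamma)$, forgetting amounts to conditioning. Otherwise, by (†), the last disjunct becomes the term $\exists S.\gamma$.

**CT.** Without $\mu$, the representation is a Boolean combination of five formulae of $\mathcal K$, and inclusion-exclusion applies. Then add the elements of $\mu$ not yet counted.

**OPT.** Optimize each disjunct and keep those reaching the overall minimum. For the last one, extend $\gamma$ to $\gamma^*$ by giving its cheaper value to each remaining variable of nonzero weight.

- If $\gamma^*$ leaves a variable free, then $\gamma^*\wedge\neg\beta_1\wedge\neg\beta_2$ is consistent by (†). It is the required set, and it satisfies (†).
- Otherwise $\gamma^*$ is a single assignment. Either it is the unique optimum, or by (†) all its neighbours satisfying $\gamma$ are models, and the optima are among them. These few assignments are added to $\mu$. □

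### 3.2 A Language with Dense Sets of Models

Let $\varphi$ be a CNF formula with $h$ variables. Take features $s,x_1,\dots,x_n$ with $n=8h+2$, and a literal $\sigma\in\{s,\neg s\}$. Let $W\subseteq\{0,1\}^n$ consist of the strings made of eight copies of a model of $\varphi$ followed by two ones. These strings have weight 2 modulo 4 and pairwise distance at least 8. Define
$$\Theta_{\varphi,\sigma}:\qquad y\Leftrightarrow\Big(\textstyle\sum_i x_i\equiv0 \bmod 4\Big)\vee\big(\sigma\wedge(x_1,\dots,x_n)\in W\big).$$

The language `DENSE` consists of `MODS` and of the expressions $\gamma\wedge\exists S.(\Theta_{\varphi,\sigma}\mid\rho)$. Here $\rho$ is a consistent term, $\gamma$ is a subterm of $\rho$, and $S$ is disjoint from $Var(\rho)$.

**Proposition 2.** `DENSE` *is admissible and satisfies* **IM**, **FO** *and* **OPT**.

*Proof.* `MODS` has all these properties. On the other expressions, **CD** and **FO** only update $\gamma,\rho,S$, or return $\bot$. Write $F=\exists S.(\Theta_{\varphi,\sigma}\mid\rho)$, and let $U$ be the set of its variables.

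A subcube of dimension 5 leaves at least three $x_i$ free. It therefore contains a string of weight divisible by 4, for which $y=1$, and one of odd weight, for which $y=0$. So it contains a model of $\Theta_{\varphi,\sigma}$. It follows that $F$ is valid when $|S|\ge5$, so $F$ can always be evaluated in polynomial time. It also follows that every subcube of dimension 5 over $U$ contains a model of $F$. This gives **CO**.

**OPT.** If at least five variables of $U$ have weight zero, add the cheaper values of those of nonzero weight to $\rho$ and $\gamma$. Otherwise, an optimal model gives the costlier value to at most five variables of nonzero weight. Indeed, given six, we could switch one and let five others vary, obtaining a subcube of dimension 5 of strictly cheaper assignments. So there are polynomially many candidates, and the result is written in `MODS`.

**IM.** By **CD**, it suffices to decide whether $F$ is valid. It is valid if $y\in S$. Otherwise, by case distinction, assume that $\rho$ assigns $y$ and that $s\notin U$. If $|U|\le4$, try all assignments. If not, let $r$ be the number of $x_i$ in $S$.

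- Suppose $y=0$. If $r\ge1$, the weight can always be made odd, so $F$ is valid. If $r=0$, an assignment making the weight divisible by 4 falsifies $F$.
- Suppose $y=1$. If $r\ge3$, then $F$ is valid. If $r\le2$, choose two assignments to $U$ at distance 2, both giving the $x_i$ outside $S$ a total weight of 1 modulo 4. None of their extensions has weight divisible by 4. These extensions are pairwise within distance 4, so at most one string among them lies in $W$. Hence one of the two assignments falsifies $F$. □

### 3.3 A Language with Rigid Representations

The last construction has two ingredients. First, a parity classifier is flipped on one subcube for each model of $\varphi$, in such a way that all but a few flips cancel in any count. This is a form of zero-error list decoding (Elias 1988). Second, an intermediate variable prevents entailment tests from comparing two parts of the classifier. It is a pointer function in the style of Savický and Žák (2000).

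**The Classifier.** Let $\varphi$ be a CNF formula with an even number $h\ge2$ of variables. Put $\ell=2h$ and
$$T=\{(u,\bar u):u\models\varphi\}\subseteq\{0,1\}^\ell,$$
where $\bar u$ is the bitwise complement of $u$. Every string of $T$ has even weight and is not constant. The set $X$ consists of:

- a feature $s$;
- a *data block* $B_0=\{d_{ij}:1\le i<j\le\ell\}$;
- *address blocks* $B_1,\dots,B_{2k}$, with $\ell$ features each.

Here $k\ge5$ is least with $2^{2k-5}>2|X|$, so $2^{2k}$ is polynomial in $\ell$.

For $t\in\{0,1\}^\ell$, let $H_t$ be the subcube of instances in which $s=1$, every address block equals $t$, and $d_{ij}\in\{t_i,t_j\}$ for all $i<j$. These subcubes are pairwise disjoint. Put $H=\bigcup_{t\in T}H_t$.

Let $par(\boldsymbol x)$ be the parity of all features other than $s$. The *pointer* $p(\boldsymbol x)\in\mathbb F_2^{2k}$ lists the parities of the address blocks. It is zero on $H$.

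A pointer $p$ is *special* if $p_1=\dots=p_5=0$, and *ordinary* otherwise. Allocate a distinct nonzero special pointer to each literal over $X$. Define $g_p$ to be:

- the constant $IP(p)=\sum_{i=1}^kp_ip_{k+i}\bmod 2$, if $p$ is ordinary;
- the literal to which $p$ is allocated, if there is one;
- the constant 0, otherwise.

The classifier has one label $y$, and an intermediate variable $z$:
$$y=par(\boldsymbol x)\oplus[\boldsymbol x\in H],\qquad z=g_{p(\boldsymbol x)}(\boldsymbol x).$$
It also has an intermediate copy $v'=v$ of each feature $v$. We write $o(\boldsymbol x)=(y,z)$ for the *output* of $\boldsymbol x$, and $\omega(\boldsymbol x)$ for the full assignment. Let $\Sigma_\varphi$ be the function whose models are the $\omega(\boldsymbol x)$. Variable names include $\varphi$, so different formulae use disjoint variables.

**Example 1.** For $t=(0,1,1,0)$, the subcube $H_t$ has $d_{14}=0$ and $d_{23}=1$, and the other data features are free. A subcube fixing $d_{14}=1$ misses $H_t$. A subcube leaving $d_{12}$ free meets $H_t$ in equally many instances of each parity. In both cases, flipping $y$ on $H_t$ does not change the number of instances of the subcube having a given output.

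**The Language.** `RIGID` consists of `MODS` and of the strings made of a formula $\varphi$ followed by a sequence of conditioning and optimization steps. Such a string denotes the result of applying the steps to $\Sigma_\varphi$. Thus **CD** and **OPT** hold by construction, and our task is to answer queries.

A subcube of instances is *open* if each of $B_0,\dots,B_{2k}$ contains a free feature, and *closed* otherwise.

**Lemma 1.** *For every subcube $Q$, at most $\ell+1$ strings $t$ satisfy $|Q\cap H_t|=1$, and they can be listed in polynomial time. If $Q$ is closed, the same holds for the strings $t$ with $Q\cap H_t\ne\varnothing$.*

*Proof.* Suppose $|Q\cap H_t|=1$. If $d_{ij}$ is free in $Q$, then $(t_i,t_j)\ne(0,1)$. If it is fixed to $e$, then $(t_i,t_j)\ne(1-e,1-e)$. So $Q$ forbids a pattern on every pair of positions.

Generate, by increasing length, the prefixes avoiding these patterns. At each length $j$, at most one prefix of length $j-1$ has two surviving extensions. Indeed, two such prefixes would differ at some position $i$, and all four patterns would occur on $(i,j)$. Hence at most $\ell+1$ strings survive, and each can be tested. (The bound is a case of the lemma of Sauer (1972).)

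Now let $Q$ be closed. If it fixes $B_0$, every nonempty $Q\cap H_t$ is a single instance. If it fixes an address block, only one $t$ is possible. □

Order the variables block by block, starting with $B_1$, with each copy next to its feature and with $s,s',y,z$ last. A *diagram* is an unambiguous OBDD in this order. That is, it is a layered graph with one layer of edges per variable, labelled by 0 or 1, in which distinct source-sink paths spell distinct assignments.

Paths can be counted in polynomial time, and two diagrams can be intersected by a product. Restricting a diagram to a term, or to the minimizers of a linear function, only deletes edges.

**Lemma 2.** *For a closed subcube $Q$, a diagram for $\omega(Q)$ can be built in polynomial time. If $H$ is replaced by $\varnothing$ in the definition of $y$, this holds for every subcube.*

*Proof.* List the $t\in T$ with $Q\cap H_t\ne\varnothing$, using Lemma 1. For the second claim use the empty list.

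Take a union over the polynomially many pointers $p$. For each $p$, a deterministic diagram checks membership in $Q$, the copies, and the parities of the address blocks. It remembers the overall parity, the value of $g_p$, and which listed $H_t$ are compatible with the values read so far. The last item is a node of the prefix tree of the list while $B_1$ is read, and at most one string afterwards. Finally it checks $y$ and $z$. The union is unambiguous since each instance has one pointer. □

The next lemma is the rigidity property.

**Lemma 3.** *Let $Q$ be an open subcube fixing $s$, let $a,b\in\{0,1\}$, and let $E=\{\boldsymbol x\in Q:o(\boldsymbol x)=(a,b)\}$. Then $E\ne\varnothing$.*

*Moreover, let $\tau$ overwrite a set $S$ of features by constants. Suppose that $\tau$ is not the identity on $Q$, and that at least six features outside $S$ are free in $Q$. Then $o(\tau\boldsymbol x)$ is not constant for $\boldsymbol x\in E$.*

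*Proof.* Let $\Gamma(\Delta,b')$ be the set of pointers $p$ such that $p$ and $p+\Delta$ are ordinary, $IP(p)=b$, and $IP(p+\Delta)=b'$. We claim that it has density at least $1/8$ whenever $\Delta\ne0$ or $b'=b$.

The mean of $(-1)^{IP(p)}$ is $2^{-k}$. For $\Delta\neq0$, the function $IP(p)+IP(p+\Delta)$ is affine and not constant. So the two equations hold with probability at least $1/4-2^{-k-1}$, a bound that also holds when $\Delta=0$ and $b'=b$. Excluding special pointers costs at most $2/32$. This proves the claim.

For $\boldsymbol x$ uniform in $Q$, the pair $(p(\boldsymbol x),par(\boldsymbol x))$ is uniform, because $Q$ is open. Instances with a nonzero pointer lie outside $H$. Taking a pointer in $\Gamma(0,b)$ and parity $a$ shows that $E\ne\varnothing$.

*Case 1: $S$ contains a feature $v$ that is free in $Q$.* Let $U$ be the set of free features outside $S$. Then $\tau\boldsymbol x$ is uniform in the subcube $\tau Q$, whose free features are those of $U$. We choose $u\in U$ so that flipping $u$ in $\tau\boldsymbol x$ changes membership in $H$ with probability at most $1/32$.

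- If $U$ meets every address block, then $H$ has density at most $2^{-2k}$ in $\tau Q$, and any $u$ will do.
- Otherwise $\tau Q$ fixes an address block, so $H\cap\tau Q$ is empty or a subcube. If it has a free feature, choose that feature. If not, it has density at most $2^{-6}$ in $\tau Q$, and any $u$ will do.

Let $\tilde{\boldsymbol x}$ be $\boldsymbol x$ with $u$ and $v$ flipped. It has the same parity as $\boldsymbol x$, and its pointer is $p(\boldsymbol x)+\Delta$ for a fixed $\Delta$. With probability at least $1/16$, we have $p(\boldsymbol x)\in\Gamma(\Delta,b)$ and $par(\boldsymbol x)=a$, so that $\boldsymbol x,\tilde{\boldsymbol x}\in E$. For some such $\boldsymbol x$, the instances $\tau\boldsymbol x$ and $\tau\tilde{\boldsymbol x}$ are both inside or both outside $H$. They differ exactly in $u$, so they have different values of $y$.

*Case 2: $Q$ fixes every feature of $S$.* On $Q$, the map $\tau$ then flips a fixed nonempty set $D$ of features, and $p(\tau\boldsymbol x)=p(\boldsymbol x)+\Delta$ for a fixed $\Delta$. All instances below are chosen in $Q$ with parity $a$.

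- If $\Delta\ne0$, a pointer in $\Gamma(\Delta,b')$ gives $\boldsymbol x\in E$ with $z(\tau\boldsymbol x)=b'$, for either value of $b'$.
- If $\Delta=0$, a pointer in $\Gamma(0,b)$ gives $\boldsymbol x\in E$ with $z(\tau\boldsymbol x)=b$. Now take $v\in D$ and the literal on $v$ whose value on $Q$ is $b$. Its pointer gives $\boldsymbol x\in E$ with $z(\tau\boldsymbol x)=1-b$. □

A representation derived from $\Sigma_\varphi$ determines a set $E$ of surviving instances and a set $R$ of variables removed by conditioning. The variables of $R$ have known constant values on $\omega(E)$. The models of the representation are the assignments of $\omega(E)$ with $R$ deleted, so there are $|E|$ of them.

**Lemma 4.** *In polynomial time, $E$ can be described in one of two forms:*

*(I) $E=\{\boldsymbol x\in Q:o(\boldsymbol x)\models\kappa\}$, with $Q$ open and $\kappa$ a consistent term over $\{y,z\}$;*

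*(II) a diagram for $\omega(E)$, a block $B$, and a list of assignments to $B$ including all those that occur in $E$.*

*From either form, the instances $\boldsymbol x\in E$ such that $\omega(\boldsymbol x)$ satisfies a given term can be counted in polynomial time.*

*Proof.* Initially $E$ has form (I). Form (II) is maintained by deleting edges, so sizes do not grow once it is reached.

Restricting form (I) by a term restricts $Q$ and $\kappa$. If a contradiction arises, the set is empty and trivially has form (II). If $Q$ becomes closed, Lemma 2 gives form (II).

Consider an optimization step on form (I). After copies are merged with their features, the objective is $\sum_{v\in X}w_vx_v$ plus a linear function of $y,z$. Let $Q^*$ be the subcube of $Q$ minimizing the first sum. In each block, take the least $|w_v|$ among the features free in $Q$. Let $c$ be the largest of these minima, attained in a block $B$.

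If $c=0$, then $Q^*$ is open, and all four outputs occur in it by Lemma 3. The result has form (I), with subcube $Q^*$ and the cheapest outputs allowed by $\kappa$.

If $c>0$, then $Q^*$ fixes $B$. From an instance of $Q^*$, any prescribed output can be reached by flipping at most three free features, each the cheapest of its block:

- one in $B_1$, to get $p_1=1$;
- one in $B_{k+1}$, to adjust $IP$;
- one in $B_0$, to adjust the parity.

So an optimal instance exceeds the minimum of the first sum by at most $3c$. It therefore differs from $Q^*$ in at most three features of $B$. List these polynomially many assignments to $B$, and apply Lemma 2 to the corresponding closed subcubes of $Q$. Their union, restricted to $\kappa$ and optimized, gives form (II).

It remains to count, after restricting by the given term. In form (II), count paths. In form (I), first count as if $H$ were empty, using Lemma 2. On $Q\cap H_t$ we have $z=0$. If this subcube has positive dimension, it contains equally many instances of each parity, so flipping $y$ on it does not change the count. The remaining corrections come from the single instances listed by Lemma 1. □

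**Proposition 3.** `RIGID` *is admissible and satisfies* **SE**, **CT** *and* **OPT**.

*Proof.* Lemma 4 gives **CT**, hence **CO**. It remains to decide whether $\Sigma_1\models\Sigma_2$. If one of them is in `MODS`, or if they have disjoint variables, then **CD** and **CT** count the models of $\Sigma_1\wedge\Sigma_2$, which suffices.

So let both derive from the same $\Sigma_\varphi$, with sets $E_1,R_1$ and $E_2,R_2$. We may assume that both are consistent. Distinct models of $\Sigma_2$ differ in a feature and in its copy, so they are never at distance 1. Entailment therefore fails if $\Sigma_2$ has a variable that $\Sigma_1$ lacks. Assume from now on that $R_1\subseteq R_2$. We must decide whether $\omega(\boldsymbol x)\models\Sigma_2$ for all $\boldsymbol x\in E_1$.

Let $S$ be the set of features $v$ with $v\in R_2$ or $v'\in R_2$. Let $\tau$ overwrite them by their values on $E_2$. Then
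$$\omega(\boldsymbol x)\models\Sigma_2\iff\tau\boldsymbol x\in E_2\ \text{ and }\ \omega(\tau\boldsymbol x),\omega(\boldsymbol x)\text{ agree outside }R_2.\tag{1}$$

*Suppose $E_1$ has form (II)*, with block $B$. By (1), only the instances of $E_2$ whose values on $B$ are the image under $\tau$ of a listed assignment matter. We obtain a diagram for a subset of $\omega(E_2)$ containing all of these: from Lemma 2 if $E_2$ has form (I), and directly otherwise.

In the layers of $R_2$, delete the edges contradicting the known values, and let each remaining edge be taken with either label. The diagram stays unambiguous. Entailment holds if and only if it contains $\omega(E_1)$, which is tested by counting paths in a product.

*Suppose $E_1$ has form (I).* Splitting on $s,y,z$, we may assume that $E_1=\{\boldsymbol x\in Q:o(\boldsymbol x)=(a,b)\}$, where $Q$ is open and fixes $s$. There are three cases.

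- If $\tau$ is the identity on $Q$, entailment means $E_1\subseteq E_2$. The set $E_1\cap E_2$ is the restriction of $E_2$ by a term, so we can compare its size with $|E_1|$.
- If at most five features outside $S$ are free in $Q$, then $|\tau Q|\le32$. The elements of $\tau Q\cap E_2$ give at most 32 models of $\Sigma_2$, and by (1) no others matter. For each, count the $\boldsymbol x\in E_1$ such that $\omega(\boldsymbol x)$ extends it. Compare the sum with $|E_1|$.
- Otherwise entailment fails. If it held, then by (1) each of $y,z$ would take at $\tau\boldsymbol x$ its constant value on $E_2$ (when it is in $R_2$) or its value at $\boldsymbol x$ (when it is not). So $o(\tau\boldsymbol x)$ would be constant on $E_1$, contradicting Lemma 3. □

## 4 XAI Queries

Several reductions below use the following encoding. Let $\alpha,\beta\in\mathcal K$ be mutually inconsistent formulae over $X$, with $\beta=\bot$ unless stated otherwise. Suppose that the features are paired into *twins*, and that both formulae force twins to be equal. For any assignments $\lambda_0,\lambda_1,\lambda_2$ to $Y$,
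$$(\lambda_1\wedge\alpha)\vee(\lambda_2\wedge\beta)\vee(\lambda_0\wedge\neg\alpha\wedge\neg\beta)\tag{2}$$
satisfies (†). It therefore encodes a classifier in $\mathcal K^+$, with $Z=\varnothing$.

### 4.1 Verification Queries

**Counting instances and measuring frequencies (CIN, CAM, MFR, MCJ).** These queries only count within classifiers, where each class comes with its complement. Even so, the other five properties cannot replace **CT**.

**Proposition 4.** CIN, CAM, MFR *and* MCJ *are #P-hard for* `IMP`⁺.

*Proof.* Computing the number $I$ of independent sets of a bipartite graph is #P-hard (Provan and Ball 1983). Take a feature for each vertex, and an implication $u\Rightarrow w$ for each edge from a left vertex $u$ to a right vertex $w$. Models correspond to independent sets, formed by the true left vertices and the false right vertices.

Add a feature $e$ implying all the others, then give every feature a twin. The resulting formula $\alpha$ has $I+1$ models, exactly one of which sets $e$ to 1.

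Use (2) with a single label $y_1\Leftrightarrow\alpha$. Then $|C_1|=I+1$, the frequency of $e$ in $C_1$ is $1/(I+1)$, and $2^{|X|}-I-1$ instances have no label. Now add a label $y_2$ that is always true. Then $I+1$ instances have several labels, and the Jaccard index of the two classes is $(I+1)/2^{|X|}$. □

**Identifying irrelevant and monotone features (IIR, IMO).** AKM require **FO** and **EQ** for IIR, and **FO** and **SE** for IMO. Both conditions can be relaxed by forgetting the feature under test.

**Proposition 5.** **FO** *together with any one of* **EQ**, **SE**, **CT** *guarantees* IIR *and* IMO.

*Proof.* Let $\Phi$ be the projection of $\Sigma\mid y_j$ onto $X$. Monotonicity in $x_i$ means $\Phi\mid\neg x_i\models\Phi\mid x_i$, that is,
$$\exists\{x_i\}.\Phi\ \equiv\ \Phi\mid x_i.$$
This can be tested with **EQ** or **SE**. The right side always entails the left side, so it can also be tested by counting the models of both over $X\setminus\{x_i\}$. Anti-monotonicity is symmetric, and irrelevance is the conjunction of the two. □

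No further relaxation within the six properties is possible unless P = NP.

**Proposition 6.** IIR *and both versions of* IMO *are coNP-hard for* `DENSE` *and for* `RIGID`.

*Proof.* If $\varphi$ is unsatisfiable, then $s$ is irrelevant to $y$ in $\Theta_{\varphi,\sigma}$ and in $\Sigma_\varphi$. It is then also monotone and anti-monotone.

Suppose $\varphi$ is satisfiable. On a string of $W$, the classifier $\Theta_{\varphi,\sigma}$ has $y\Leftrightarrow\sigma$. So it is not monotone in $s$ for $\sigma=\neg s$, and not anti-monotone for $\sigma=s$.

For $\Sigma_\varphi$, take $t\in T$. Since $t$ is not constant, $H_t$ contains instances of both parities. Changing $s$ from 0 to 1 thus raises $y$ on some instance and lowers it on another. □

**Computing the Hamming distance between classes (MCH).** The condition of AKM is **CD**, **∧BC**, **∧DC**, **OPT** and **ME**. It cannot be met by an admissible language unless P = NP. The reason is the one that makes two decision diagrams with different orders hard to compare (Fortune, Hopcroft, and Schmidt 1978). The second case below dispenses with admissibility, and uses only the parity constraints that appear in the proof of AKM.

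**Proposition 7.** *Suppose that $\mathcal L$ satisfies* **∧BC** *and* **∧DC**. *Then* P = NP *in each of the following cases:*

1. *$\mathcal L$ is admissible;*
2. *$\mathcal L$ satisfies* **OPT** *and* **ME**, *and $w\Leftrightarrow(u\oplus v)$ can be represented in polynomial time for any three variables.*

*Proof.* (1) In a 3-CNF formula, give each occurrence its own variable. The clauses now have disjoint variables and at most seven models each. The constraints equating the occurrences of each original variable also have disjoint variables, and two models each. Translate all of them from `MODS`. Two uses of **∧DC**, one of **∧BC** and one of **CO** decide satisfiability.

(2) Maximum cut is NP-hard for graphs of maximum degree 3 (Yannakakis 1978). Partition the edges greedily into at most five matchings. For each edge $e=uv$, represent $w_e\Leftrightarrow(u\oplus v)$. Conjoin each matching by **∧DC**, and the results by at most four uses of **∧BC**. After minimizing $-\sum_ew_e$, any model gives a maximum cut. □

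The conclusion of AKM that MCH is tractable for structured `d-DNNF` remains correct. Fixing the vtree gains **∧BC** and loses **∧DC**. But the particular conjunctions in their proof respect one vtree, obtained by placing each variable next to its clone and its difference variable. The next proposition shows that the query can be hard without conjunction, and with either conjunction alone.

**Proposition 8.** MCH *is NP-hard for each of the following admissible languages:*

1. `AFF2`⁺, *which satisfies* **IM**, **EQ**, **SE**, **CT**, **FO** *and* **OPT**;
2. *disjunctions of pairwise inconsistent* `AFF2` *formulae, which satisfy* **IM**, **EQ**, **SE**, **CT**, **OPT** *and* **∧BC**;
3. `FBDD`, *and hence* `d-DNNF`, *the latter satisfying* **OPT** *and* **∧DC**.

*Proof.* The second language is close to the affine decision trees of Koriche et al. (2013). Conditioning, counting and optimization are done disjunct by disjunct, and conjunction by distribution. Entailment follows from **∧BC** and **CT**.

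Take a graph with $m$ edges and maximum cut $c$. For each edge $e=uv$, introduce features $x_{e,u}$ and $x_{e,v}$. Add a feature $s$, and give every feature a twin. Besides the equality of twins:

- $\alpha$ states that $s=1$ and that, for each vertex $u$, all the $x_{e,u}$ are equal;
- $\beta$ states that $s=0$ and that $x_{e,u}\ne x_{e,v}$ for each edge $e=uv$.

Let $y_1\Leftrightarrow\alpha$ and $y_2\Leftrightarrow\beta$. A model of $\alpha$ describes a cut. Reaching a model of $\beta$ costs two flips for $s$, and two for each uncut edge. So the distance between the classes is $2(1+m-c)$.

Formula (2) encodes this classifier in the first language. For the second, split each of $\neg\alpha$ and $\neg\beta$ according to the first violated equation, and distribute. An `FBDD` reads $s$ and its twin, checks $\alpha$ vertex by vertex or $\beta$ edge by edge as appropriate, and then checks the labels. □

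**Computing the distance to a prototype (MCP).** Here the other five properties cannot replace **OPT**.

**Proposition 9.** MCP *is NP-hard for* `AFF`⁺.

*Proof.* Computing the least weight $w$ of a solution of a consistent system $Mx=b$ over $\mathbb F_2$, with $n$ unknowns and $b\ne0$, is NP-hard (Berlekamp, McEliece, and van Tilborg 1978). Let $\alpha$ state
$$Mx+e\,(b+M\mathbf 1)=b,$$
with two equal features for each unknown and $2n+2$ equal features for $e$. The all-ones instance is a model. Models with $e=1$ have weight above $2n$, so the least weight of a model is $2w$.

Use (2) with $y_1\Leftrightarrow\alpha$ and $y_2\Leftrightarrow\neg\alpha$. The largest distance from the all-ones prototype to an element of $C_1$ is $|X|-2w$. □

### 4.2 Explanation Queries

**Minimum-cardinality and counterfactual explanations (EMC, ECO).** The same classifier settles these two queries.

**Proposition 10.** *For* `AFF`⁺, *producing the first answer to* EMC *or to* ECO *is NP-hard.*

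*Proof.* In the classifier of Proposition 9, the all-ones instance belongs to $C_1$. Its minimum-cardinality explanations are the models of $\alpha$ of weight $2w$. The all-zeros instance belongs to $C_2$, and its counterfactual explanations towards $C_1$ are those same models. □

**Prime implicant explanations (DPI).** Neither **FO** nor **IM** is needed. The argument is essentially that of Huang et al. (2021) for multi-class classifiers, and we include it for completeness.

**Proposition 11.** DPI *is tractable for every admissible language.*

*Proof.* All completions of a term $\gamma$ over $X$ lie in $C_j$ if and only if $\Sigma\mid(\gamma\wedge\neg y_j)$ is inconsistent. Start from $\boldsymbol x$, and delete each literal in turn if this condition is preserved. □

## 5 Discussion

The preceding results combine into the following classification.

**Proposition 12.** *Assume* P ≠ NP. *A subset $\Pi$ of* {**IM**, **EQ**, **SE**, **CT**, **FO**, **OPT**} *guarantees one of the 14 XAI queries, over admissible languages, if and only if it meets the condition in the last column of Table 1.*

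| XAI queries | Condition of AKM, besides **CD** | Exact condition on $\Pi$ |
|---|---|---|
| EIN, EAM | **ME** | any $\Pi$ |
| IMA | **CO** | any $\Pi$ |
| DPI | **FO**, **IM** | any $\Pi$ |
| CIN, CAM, MFR, MCJ | **CT** | contains **CT** |
| MCP, EMC, ECO | **OPT**, **ME** | contains **OPT** |
| IIR | **FO**, **EQ** | contains **FO** and one of **EQ**, **SE**, **CT** |
| IMO | **FO**, **SE** | contains **FO** and one of **EQ**, **SE**, **CT** |
| MCH | **∧BC**, **∧DC**, **OPT**, **ME** | no $\Pi$ suffices |

Table 1: The sets of properties that guarantee each query over admissible languages, assuming P ≠ NP.

*Proof.* Sufficiency is given by Fact 1 and Propositions 5 and 11. For necessity, recall that **SE** implies **EQ** and **IM**. By Propositions 1–3, a set $\Pi$ failing the condition is satisfied by an admissible language for which the query is hard:

- for the counting queries, `IMP`⁺ (Proposition 4);
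- for MCP, EMC and ECO, `AFF`⁺ (Propositions 9 and 10);
- for IIR and IMO, `RIGID` if $\Pi$ lacks **FO**, and `DENSE` if it lacks **EQ**, **SE** and **CT** (Proposition 6);
- for MCH, `AFF2`⁺ (Proposition 8). □

No subset of `d-DNNF` could play the role of `RIGID` for IIR, unless NP = RP. With *weighted* model counting, one can evaluate the multilinear extensions of a class under the two values of a feature. One can then compare them at a random point, as Blum, Chandra, and Wegman (1980) did for free decision diagrams.

Weighted counting is indeed #P-hard for `RIGID`. Give weight 2 to the literals $\neg d_{ij}$ and weight 1 to all other literals. In the parity-signed sum over $H_t$, a pair $i<j$ contributes a factor $2$ if $t_i=t_j=0$, a factor $-1$ if $t_i=t_j=1$, and a factor $1$ otherwise. Hence the weighted counts of $\Sigma_\varphi\mid(y\wedge s)$ and $\Sigma_\varphi\mid(y\wedge\neg s)$ differ by $|T|\cdot(-2)^{h(h-1)/2}$. The separation of counting from weighted counting by Broadrick et al. (2025) rests on affine constraints, for which optimization is hard. Proposition 3 shows that the separation persists when **OPT** and **SE** are also offered.

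Proposition 12 describes what can be deduced from the listed properties alone. A particular language may answer a query for other reasons, as structured `d-DNNF` does for MCH. Also, `RIGID` is not closed under renaming of variables, a feature it shares with languages based on a fixed order or vtree. We make no claim that **FO** remains necessary if such closure is imposed.

## 6 Conclusion

Assuming P ≠ NP, we have determined which combinations of six knowledge compilation properties guarantee each of the 14 XAI queries of AKM over admissible languages. The conditions for the counting and optimization queries cannot be weakened. Irrelevance and monotonicity have the same exact condition, in which entailment, counting and optimization together cannot replace forgetting. The condition for the Hamming distance between classes is met by no admissible language, and it no longer suffices if either conjunction transformation is removed.

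Two questions remain open. The first is to extend the classification to the sets containing exactly one of **∧BC** and **∧DC**. For instance, we do not know whether **∧BC**, **FO**, **SE** and **OPT** together guarantee CIN. The second is whether Table 1 changes for languages closed under renaming.
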